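# A Nearly Tight Quadratic Generalization Bound for Stable Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Width-independent generalization bounds for Residual Networks (ResNets) contain the product $\prod_i(1+c_i)$, where $c_i$ measures the weights of the $i$th block. For deep networks with small blocks, this product is exponential in the total norm $C=\sum_i c_i$. We show that stability replaces it by $C^2$. Consider Frobenius-normalized ReLU ResNets which, on the support of the data, have states of norm at most $B$ and amplify small perturbations by at most $\Lambda$. Their Rademacher Complexity is $O(\Lambda BC^2\log^{9/2}(2n)/\sqrt n)$, with no dependence on depth, width or input dimension. The exponent $2$ is optimal for blocks with a ReLU after the addition. For $\Lambda=B=2$ and every depth $k\ge2$, a construction based on locally decodable codes has complexity at least $C^{-o(1)}\min\{1,C^2/\sqrt n\}$.

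## 1 Introduction

ResNets [He *et al.*, 2016] are trained at depths where a product of layer norms is enormous. [Chen *et al.*, 2019] give a width-independent generalization bound for Weight-Normalized ResNets. Their motivation is that a robust network ought to have a small generalization bound. However, robustness is not used in their estimate, which contains the factor $\prod_i(1+c_{i,1}c_{i,2})$ even when every block is a contraction.

Other analyses do use robustness [Bartlett *et al.*, 2017], [Arora *et al.*, 2018], [Wei and Ma, 2020]. When expressed in Frobenius norms, their bounds pay for the width and for the number of layers. This leaves a basic question: **if a ResNet is robust and only the total norm of its weights is bounded, how large is its capacity?**

The expansion
$$\prod_i(1+c_i)=1+\sum_ic_i+\sum_{i<j}c_ic_j+\cdots$$
has one term for each path through the network [Veit *et al.*, 2016]. One might expect robustness to leave only the first-order term. We find that the correct order is that of the second.

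Our contributions are the following.

1. For stable Frobenius-normalized ReLU ResNets, we prove a generalization bound of order $C^2/\sqrt n$, up to logarithms of $n$. It holds simultaneously for all depths and widths.
2. For the architecture of [Chen *et al.*, 2019], we prove that the exponent $2$ cannot be lowered, even if every run of consecutive blocks is globally $2$-Lipschitz.
3. We show that the choice of norm matters. Under $\ell_{1,\infty}$-normalization, the capacity of $\ell_\infty$-nonexpansive ResNets remains exponential.

Section 2 defines the function class, and Section 3 estimates its Rademacher Complexity from both sides. Section 4 gives the generalization bound and comparisons. Section 5 treats plain networks and other norms. The proofs are in the Supplementary Material.

## 2 Preliminary

Let $\sigma$ be the ReLU. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ and the notation $O(\cdot)$ refer to absolute constants.

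An input $x\in\mathbb R^{d_0}$ is padded with zeros to an arbitrary width $d$. The network computes $h_0=x$, $h_i=\mathcal F_i(h_{i-1})$ and $f(x)=\langle \mathbf M_{k+1},(h_k,1)\rangle$, where
$$\mathcal F_i(h)=\tau\big[h+\mathbf W_{i,2}\,\sigma[\mathbf W_{i,1}h+\mathbf b_{i,1}]+\mathbf b_{i,2}\big].$$
The inner widths are arbitrary. The choice $\tau=\sigma$ is the block of [Chen *et al.*, 2019]. Our upper bounds also hold when $\tau$ is the identity in every block. We assume $\|\mathbf M_{k+1}\|\le1$, since a different bound only rescales $f$.

**Definition 2.1.** *The total norm.* With $\mathbf M_{i,1}\triangleq(\mathbf W_{i,1},\mathbf b_{i,1})$, the cost of block $i$ is
$$c_i\triangleq\|\mathbf W_{i,2}\|_F\|\mathbf M_{i,1}\|_F+\|\mathbf b_{i,2}\|.$$
The total norm of the network is $\sum_ic_i$.

**Definition 2.2.** *Stable ResNets.* Let $C,\Lambda,B\ge1$. A network is $(\Lambda,B)$-stable at $x$ if:

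(1) $\|h_i(x)\|\le B$ for $0\le i\le k$;

(2) whenever $\sum_j\|e_j\|\le B/\Lambda$, the perturbed states $g_0=x$, $g_i=\mathcal F_i(g_{i-1})+e_i$ satisfy $\|g_i-h_i(x)\|\le\Lambda\sum_j\|e_j\|$ for all $i$.

The class $\mathcal{SRN}_{C,\Lambda,B}(\mathcal X)$ contains the networks of all depths and widths that have total norm at most $C$ and are $(\Lambda,B)$-stable at every $x\in\mathcal X$.

Condition (2) holds if every segment $\mathcal F_i\circ\cdots\circ\mathcal F_j$ is $\Lambda$-Lipschitz, as one sees by switching on the perturbations one at a time. For example, the blocks $\tau[h-\mathbf W_i^T\sigma[\mathbf W_ih]]$ with $\|\mathbf W_i\|^2\le2$ are $1$-Lipschitz [Meunier *et al.*, 2022] and fix the origin. On the unit ball they give $\Lambda=B=1$, and the total norm is the weight-decay penalty $\sum_i\|\mathbf W_i\|_F^2$.

## 3 The Estimation of the Rademacher Complexity for $\mathcal{SRN}_{C,\Lambda,B}$

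For $S=(x_1,\dots,x_n)$ and independent uniform signs $\varepsilon_s$, let
$$\hat{\mathfrak R}_S(\mathcal N)\triangleq\mathbb E_\varepsilon\sup_{f\in\mathcal N}\frac1n\sum_{s=1}^n\varepsilon_sf(x_s),\qquad \mathfrak R_n(\mathcal N)\triangleq\mathbb E_S\,\hat{\mathfrak R}_S(\mathcal N).$$

**Theorem 3.1.** *The covering number.* Let $S\subset\mathcal X$, $0<\epsilon\le B$ and $R\triangleq\Lambda BC^2/\epsilon$. There is a set of at most
$$\exp\big(KR^2\log^7(2nR)\big)$$
vectors in $\mathbb R^n$ such that, for every $f\in\mathcal{SRN}_{C,\Lambda,B}(\mathcal X)$, one of them is within $\epsilon$ of $(f(x_s))_{s\le n}$ in every coordinate.

**Theorem 3.2.** *The upper bound.* For every $S\subset\mathcal X$ of size $n$,
$$\hat{\mathfrak R}_S\big(\mathcal{SRN}_{C,\Lambda,B}(\mathcal X)\big)\le K\,\frac{\Lambda BC^2\log^{9/2}(2n)}{\sqrt n}.$$

The proof simulates the network with a random selection of its inner neurons, most of them evaluated coarsely. The state is too large to describe. Instead, an online predictor guesses what each selected neuron reads from the state, and only its mistakes are recorded. The predictor pays for learning the state once over the whole depth, which is what keeps the exponent at $2$.

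**Theorem 3.3.** *The lower bound.* For every sufficiently large $C$, there is a finite subset $\mathcal X$ of the unit ball of $\mathbb R^{d_0}$, with $d_0\le4\log_2C$, that has the following property. Fix any $k\ge2$. Let $\mathcal N\subset\mathcal{SRN}_{C,2,2}(\mathcal X)$ consist of the $k$-block networks with $\tau=\sigma$, all $c_i\le C/k$, and all segments globally $2$-Lipschitz. Under the uniform distribution on $\mathcal X$, for every $n\ge1$,
$$\mathfrak R_n(\mathcal N)\ge e^{-K\sqrt{\log C}\,\log\log C}\,\min\Big\{1,\frac{C^2}{\sqrt n}\Big\}.$$

In the construction, the first half of the network stores about $C^2$ codewords, each of length about $C^2$. A single coordinate of a normalized codeword is too small to affect a Lipschitz map. The second half therefore recovers the requested bit from many disjoint parity checks and adds the answers.

## 4 The Generalization Bound for Stable ResNets

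Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent samples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Fix a loss $g:\mathbb R\times\mathcal Y\to[0,1]$ that is $\gamma$-Lipschitz in its first argument. The generalization error of $f$ is
$$\mathrm{gen}(f)\triangleq\Big|\mathbb E_{\mathcal D}\,g(f(x),y)-\frac1n\sum_sg(f(x_s),y_s)\Big|.$$

### 4.1 Main Results

**Theorem 4.1.** *Estimation of the generalization bound.*

(1) With probability at least $1-\delta$, every $f\in\mathcal{SRN}_{C,\Lambda,B}(\mathcal X)$ satisfies
$$\mathrm{gen}(f)\le\sqrt{\frac{\log(2/\delta)}{2n}}+K\gamma\,\frac{\Lambda BC^2\log^{9/2}(2n)}{\sqrt n}.$$

(2) In the setting of Theorem 3.3, there are a distribution and a $1$-Lipschitz loss such that, for all $n$,
$$\mathbb E\sup_{f\in\mathcal N}\mathrm{gen}(f)\ge e^{-K\sqrt{\log C}\,\log\log C}\min\{1,C^2/\sqrt n\}.$$

### 4.2 Comparisons

*Product bounds.* For Frobenius norms, the bound of [Chen *et al.*, 2019] is at least of order $\prod_i(1+c_{i,1}c_{i,2})\sqrt{kd_0/n}$, where $c_{i,1},c_{i,2}$ bound the two layers of block $i$. For blocks without the outer ReLU, [Yun *et al.*, 2019] and [E *et al.*, 2019] avoid the explicit depth factor, but retain a product or a sum over all paths. In the example of Section 2 with $\|\mathbf W_i\|_F=1$, the product is $2^k$, whereas Theorem 4.1 has $k^2$. Our theorem needs stability, and theirs do not.

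*Bounds based on Lipschitz constants.* The covering argument of [Bartlett *et al.*, 2017] was extended to ResNets by [Graf *et al.*, 2022]. [Wei and Ma, 2020] replace worst-case Lipschitz constants by the sensitivity to perturbations of all layers, a notion close to Definition 2.2. These bounds use layer complexities, such as the $\ell_{2,1}$-norm, that can exceed the Frobenius norm by the square root of the width. They also combine layers in the form $(\sum_ic_i^{2/3})^{3/2}$, which equals $\sqrt k\,C$ for equal blocks.

Theorem 3.2 removes both the width and the depth, and Theorem 3.3 shows that linear dependence on $C$ must then be given up. The bound of [Wei and Ma, 2020] has the advantage of requiring robustness only at the training points.

*Plain networks.* [arXiv:2612.08890] gives a width-independent bound for feedforward networks under joint Frobenius and operator norm constraints. An identity shortcut has Frobenius norm $\sqrt d$, so that setting does not directly include ours.

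We know of no earlier ResNet bound of order $\tilde O(n^{-1/2})$ that is polynomial in the total Frobenius norm and independent of both depth and width.

## 5 Parallel Extensions for DNN and Other Normalizations

**Corollary 5.1.** *Plain networks.* Let $F\ge1$. Consider bias-free ReLU networks with $2k$ hidden layers, $\|\mathbf W_i\|\le1$, $\|\mathbf W_i\|_F\le F$ and an output vector of norm at most $1$. On the unit ball, their Rademacher Complexity is $O(k^{7/2}F^4\log^{9/2}(2n)/\sqrt n)$ for all widths.

We do not claim that these exponents are optimal.

Since $\|\cdot\|_F\le\|\cdot\|_{p,q}$ for $p,q\le2$, Theorem 4.1(1) covers these $\ell_{p,q}$-normalizations, with stability still measured in the Euclidean norm. The situation changes for $\ell_{1,\infty}$, the largest $\ell_1$-norm of a row, which is also width-independent in [Chen *et al.*, 2019].

**Proposition 5.2.** *The $\ell_{1,\infty}$ case.* Consider bias-free $k$-block ResNets with $\tau=\sigma$ that output one coordinate of the state. Require $\|\mathbf W_{i,1}\|_{1,\infty}\|\mathbf W_{i,2}\|_{1,\infty}\le2$ and that every block be $1$-Lipschitz in $\ell_\infty$. This class has $\hat{\mathfrak R}_S\ge1/2$ for a set $S$ of $2^{k-1}$ unit vectors.

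## 6 Conclusion

### 6.1 Guidance on parameters

For Frobenius-normalized ReLU ResNets, it suffices to control the total norm, the size of the states and the amplification of perturbations. Once these are fixed, adding blocks or channels does not change the bound.

### 6.2 Future work

Our lower bound uses the outer ReLU and $\Lambda>1$. We have not determined the optimal exponent when $\tau$ is the identity or when every block is exactly nonexpansive. It also remains open whether stability at the training points alone is sufficient.

## Supplementary Material

### A Proof of Theorem 3.1

A decoder knows $S,C,\Lambda,B,\epsilon$ and $\tau$. For each network we construct a short message from which the decoder recovers the outputs on $S$ to accuracy $\epsilon$.

Several tools are borrowed. Covers built from mistake bounds appear in [Zhang, 2002], and the update in A.1 is the Prod rule of [Cesa-Bianchi *et al.*, 2007]. The sampling is multilevel Monte Carlo [Giles, 2008], and is related to the approximate descriptions of [Daniely and Granot, 2019]. The hyperbolic cosine argument is from [Pinelis, 1994]. Gaussian perturbation of weights is standard in PAC-Bayes analysis.

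#### A.1 A predictor with few corrections

Fix probability spaces $(\Omega_\kappa,\Pi_\kappa)$ and numbers $V_\kappa>0$, indexed by a set of size $J$. Fix a tolerance $\delta$ and put $\eta_\kappa=\delta/(4JV_\kappa)$. The predictor stores probability measures $\mu_\kappa$, initially $\Pi_\kappa$.

A *query* is a family of measurable functions $X_\kappa:\Omega_\kappa\to\mathbb R$. Let $\bar X_\kappa$ be $X_\kappa$ clipped to $[-1/(2\eta_\kappa),1/(2\eta_\kappa)]$. The prediction is $\hat y=\sum_\kappa\mathbb E_{\mu_\kappa}\bar X_\kappa$.

If the true value $y$ satisfies $|y-\hat y|>\delta$, a *correction* occurs. With $\mathsf s=\operatorname{sign}(y-\hat y)$, each $\mu_\kappa$ is multiplied by $1+\mathsf s\eta_\kappa\bar X_\kappa$ and normalized. Otherwise nothing changes.

**Lemma A.1.** Suppose there are probability measures $\nu_\kappa$ such that every query in a sequence satisfies
$$\mathbb E_{\nu_\kappa}X_\kappa^2\le V_\kappa,\qquad\Big|y-\sum_\kappa\mathbb E_{\nu_\kappa}X_\kappa\Big|\le\delta/4 .$$
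Then there are at most $11J\delta^{-2}\sum_\kappa V_\kappa\,\mathrm{KL}(\nu_\kappa\|\Pi_\kappa)$ corrections.

*Proof.* We have $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, and $|X_\kappa-\bar X_\kappa|\le\eta_\kappa X_\kappa^2/2$. A correction therefore lowers $\eta_\kappa^{-1}\mathrm{KL}(\nu_\kappa\|\mu_\kappa)$ by at least
$$\mathsf s\big(\mathbb E_{\nu_\kappa}X_\kappa-\mathbb E_{\mu_\kappa}\bar X_\kappa\big)-\tfrac32\eta_\kappa V_\kappa.$$
The sum of these decreases is at least $\delta-\delta/4-3\delta/8=3\delta/8$. The potential $\sum_\kappa\eta_\kappa^{-1}\mathrm{KL}(\nu_\kappa\|\mu_\kappa)$ is nonnegative, which gives the claim. ∎

The predictor does not use $\nu_\kappa$. We may therefore choose these measures after the whole sequence is known.

#### A.2 The simulation

Put $\delta_\ell=4B2^{-\ell}$, and let $m$ be the first index with $\delta_m\le\epsilon/(8\Lambda C)$. Set
$$\theta=\delta_m,\qquad L=\lceil\log_2(64nR)\rceil,\qquad\alpha=\frac{\theta^2}{25CL^3},\qquad A=16BC.$$
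Since $\theta>\epsilon/(16\Lambda C)$,
$$m\le L,\qquad B2^{-L}\le\theta/4,\qquad BC/\theta\le16R.\tag{1}$$

By homogeneity and the Cauchy–Schwarz inequality, the residual branch of block $i$ can be written as
$$\sum_{j\in J_i}a_ju_j\,\sigma\big[\langle v_j,(h,1)\rangle\big],\qquad\|u_j\|=\|v_j\|=1,\quad a_j>0,\quad\sum_{j\in J_i}a_j\le c_i.$$
The outer bias is a neuron with $v_j=(0,1)$. By splitting neurons into identical copies, we may assume $q_{j\ell}\triangleq a_j\delta_\ell^2/\alpha\le1$ for $1\le\ell\le m$.

We construct simulated states $\hat h_i(x_s)$, starting from $\hat h_0(x_s)=x_s$. We use predictors $P_1,\dots,P_m$ with tolerances $\delta_1,\dots,\delta_m$.

To *read* a vector $v$ at $\hat h_i$, the predictor $P_\ell$ receives one query for each $s=1,\dots,n$. The true value is $\langle v,(\hat h_i(x_s),1)\rangle$, clipped to $[-4B,4B]$. If there is no correction, we record the prediction. Otherwise we record the multiple of $\delta_\ell$ nearest to the true value. Every recorded value is thus accurate to $\delta_\ell$.

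We process the neurons one at a time, block by block. For $j\in J_i$, do the following.

1. Each $P_\ell$ makes a trial read of $v_j$ at $\hat h_{i-1}$. Let $z_j^\ell\in\mathbb R^n$ be the ReLU of the recorded vector, and let $z_j^0=0$. Then $\psi_{j\ell}\triangleq(z_j^\ell-z_j^{\ell-1})/\delta_\ell$ lies in $[-3,3]^n$.
2. Select each pair $(j,\ell)$, $1\le\ell\le m$, independently with probability $q_{j\ell}$.
3. The predictor $P_\ell$ keeps its read if $(j,\ell)$ or $(j,\ell+1)$ is selected. Otherwise it returns to its state before the trial.

At the end of the block, put
$$\hat h_i(x_s)=\tau\Big[\hat h_{i-1}(x_s)+\sum_{(j,\ell)\text{ selected},\ j\in J_i}\frac{\alpha}{\delta_\ell}\,\psi_{j\ell}(s)\,u_j\Big].\tag{2}$$
Finally, $P_m$ reads $\mathbf M_{k+1}$ at $\hat h_k$ and keeps this read. The recorded vector is our approximation of $f$.

Number the selected pairs $t=1,2,\dots$ in order. Write $b_t=\alpha/\delta_\ell$, $\psi_t$ and $u_t$ for their data. The *history* of $\hat h_i$ is the list of the pairs $(b_t,\psi_t)$ from blocks $1,\dots,i$, together with the positions in this list at which $\tau$ is applied. Consecutive applications can be merged because $\tau\circ\tau=\tau$. The history does not contain the vectors $u_t$.

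The queries are specified in A.4. Apart from the decoder's initial knowledge, they depend only on the history, on $s$, and on the number of reads kept so far by the predictor.

#### A.3 Accuracy of the simulation

Let $N_\ell$ be the number of selected pairs of level $\ell$.

**Lemma A.2.** There is an outcome of the selections for which
$$\sum_tb_t\le A,\qquad\sum_\ell N_\ell/\delta_\ell^2\le4LC/\alpha,\tag{3}$$
all simulated states have norm at most $2B$, and the final read is within $\epsilon$ of $f$ on $S$.

*Proof.* The two sums in (3) have expectations at most $4BC$ and $LC/\alpha$. By Markov's inequality, each bound fails with probability at most $1/4$.

Fix $s$ and suppress it. Define
$$g_0=x_s,\qquad g_i=\tau\Big[g_{i-1}+\sum_{j\in J_i}a_jz_j^mu_j\Big].$$
Since $\sum_\ell q_{j\ell}(\alpha/\delta_\ell)\psi_{j\ell}=a_jz_j^m$, the difference $\Delta$ between recursion (2) and this one evolves in two ways. At each pair $(j,\ell)$ it receives the increment
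$$\zeta=(\mathbf 1_{\text{selected}}-q_{j\ell})(\alpha/\delta_\ell)\psi_{j\ell}u_j.$$
At the end of a block, its norm does not increase.

All the vectors $\psi_{j\ell}$ are fixed before the selections for neuron $j$. Hence, conditionally on the past, $\zeta$ is centered, $\|\zeta\|\le3\alpha/\theta$ and $\mathbb E\|\zeta\|^2\le9a_j\alpha$.

Let $\lambda=L/\theta$ and $\Phi(y)=\cosh(\lambda\|y\|)$. Then $\nabla^2\Phi\preceq\lambda^2\Phi I$ and $\lambda\|\zeta\|\le1$. Taylor's formula gives, conditionally on the past,
$$\mathbb E\,\Phi(\Delta+\zeta)\le\Phi(\Delta)\exp\big(\tfrac{9e}2\lambda^2a_j\alpha\big).$$
The exponents sum to at most $\frac{9e}2\lambda^2CL\alpha<1/2$. By the maximal inequality for nonnegative supermartingales, $\|\Delta\|$ ever exceeds $\theta$ with probability at most $e^{1/2}/\cosh L<1/(4n)$. So some outcome satisfies (3) and $\|\hat h_i-g_i\|\le\theta$ for all $i$ and $s$.

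For this outcome we prove $\|g_i-h_i\|\le\epsilon/4$ by induction on $i$. Suppose it holds at all earlier indices. The earlier simulated states then have norm at most $B+\epsilon/4+\theta\le2B$, so no true value in blocks $1,\dots,i$ is clipped. For $i'\le i$ and $j\in J_{i'}$, it follows that
$$\big|z_j^m-\sigma[\langle v_j,(g_{i'-1},1)\rangle]\big|\le2\theta.$$
Thus $g_{i'}=\mathcal F_{i'}(g_{i'-1})+e_{i'}$ with $\sum_{i'\le i}\|e_{i'}\|\le2\theta C\le\epsilon/(4\Lambda)$. Stability completes the induction. The final error is at most $\epsilon/4+2\theta\le\epsilon$. ∎

#### A.4 The queries

Given a history and an index $s$, define a scalar function $H(\xi,\omega)$ of $\xi\in\mathbb R$ and $\omega\in\mathbb R^{\mathbb N}$. Start from $\xi$, add the numbers $\sqrt{b_t}\,\psi_t(s)\omega_t$ in order, and apply $\tau$ at the recorded positions. Put
$$G(\xi,\omega)=H(\xi,\omega)-H(\xi,0).$$
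For $0\le\kappa\le3L$, let
$$\rho_\kappa=6A2^{-\kappa},\qquad\varsigma_\kappa^2=\frac{\rho_\kappa^2}{72AL}.$$
Set $\phi_0=0$ and $\phi_\kappa=\operatorname{sign}(G)(|G|-\rho_\kappa)_+$ for $\kappa\ge1$.

Let $\pi_r=(nB^2)^{-1}\sum_sx_{s,r}^2$, so that $\sum_r\pi_r\le1$. A *label* is either the symbol $*$ or a pair $(r,\varrho)$ with $\pi_r>0$ and $\varrho\in\{0,\dots,3L\}$. The prior on labels gives mass $\pi_r/(6L+2)$ to $(r,\varrho)$ and the remaining mass, at least $1/2$, to $*$. At the sample point $x_s$, a label determines the number
$$\xi=x_{s,r}\sqrt{3/(2^\varrho\pi_r)}\quad\text{for }(r,\varrho),\qquad\xi=0\quad\text{for }*.$$

Each predictor has components $\kappa=0,\dots,3L$. Suppose it has kept $\iota-1$ reads.

* **Component $0$.** A point of $\Omega_0$ is a sequence $w$ of vectors in $\mathbb R^{d_0+1}$, independent standard Gaussians under $\Pi_0$. We put
$$X_0=\big\langle w_\iota,\big((H(x_{s,r},0))_{r\le d_0},1\big)\big\rangle,\qquad V_0=4B^2.$$
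* **Component $\kappa\ge1$.** A point of $\Omega_\kappa$ consists of a label and three real sequences $\omega,\omega',w$. Under $\Pi_\kappa$ the label has the prior above. All entries of the sequences are independent of it and of each other. They are centered Gaussians with variances $\varsigma_\kappa^2$, $\varsigma_{\kappa-1}^2$ and $\rho_\kappa^2/B^2$, respectively. We put
$$X_\kappa=w_\iota\big[\phi_\kappa(\xi,\omega)-\phi_{\kappa-1}(\xi,\omega')\big],\qquad V_\kappa=200\rho_\kappa^2.$$

#### A.5 The number of corrections

**Lemma A.3.** For the outcome in Lemma A.2, suppose $P_\ell$ keeps $T$ reads. These reads contain $O\big(L^2B^2(C^2L+T)/\delta_\ell^2\big)$ corrections.

*Proof.* We construct measures $\nu_\kappa$ for Lemma A.1. Let $v^1,\dots,v^T$ be the vectors read. None of the true values is clipped, by Lemma A.2.

*Step 1: coordinates of the state.* For each coordinate $r$, put $\omega^r_t=\sqrt{b_t}\,u_{t,r}$, with zeros after the last selected pair. Then $\sum_r\|\omega^r\|^2\le A$. By (2), the state in any query satisfies
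$$\hat h_r=H(x_{s,r},0)+G(x_{s,r},\omega^r).\tag{4}$$
The function $G$ is positively homogeneous in $(\xi,\omega)$. Since $\tau$ is $1$-Lipschitz and $\sum_tb_t\psi_t(s)^2\le9A$,
$$|G(\xi,\omega)|\le3\sqrt A\,\|\omega\|,\qquad|G(\xi,\omega)-G(0,\omega)|\le2|\xi|.\tag{5}$$

*Step 2: a random coordinate.* Let $\beta_r=\|\omega^r\|^2/A$. Call $r$ *visible* if $\pi_r>0$ and $\beta_r\le2^{3L}\pi_r$. For a visible $r$, take the least integer $\varrho\ge0$ with $2^\varrho\pi_r\ge\beta_r$. Give $r$ the label $(r,\varrho)$ and the mass $p_r=2^\varrho\pi_r/3$. Give every other $r$ the label $*$ and the mass $p_r=\beta_r/3$.

We have $\beta_r\le3p_r\le\pi_r+2\beta_r$, so $\sum_rp_r\le1$. Assign the remaining mass to a dummy coordinate with label $*$ and all data zero. Coordinates with $p_r=0$ have $\omega^r=0$ and contribute nothing to the last term of (4).

Draw $r$ from $p$, and let $\xi_r$ be the number determined by its label. Put
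$$\bar\omega^r=\omega^r/\sqrt{p_r},\qquad\bar v^\iota_r=v^\iota_r/\sqrt{p_r},\qquad G_r=G(\xi_r,\bar\omega^r).$$
Then $\|\bar\omega^r\|^2\le3A$ and $\mathbb E(\bar v_r^\iota)^2\le1$. By (5), $|G_r|\le\rho_0$.

The invisible part of $x_s$ has squared norm at most $nB^22^{-3L}\le B^22^{-2L}/64$. By (1), its norm is at most $\theta/32$. Homogeneity and (5) show that the vectors $(\sqrt{p_r}\,G_r)_r$ and $(G(x_{s,r},\omega^r))_r$ are within $\theta/16$ of each other. By (4), the second has norm at most $3B$. Therefore
$$\Big|\mathbb E\,\bar v^\iota_rG_r-\sum_rv^\iota_rG(x_{s,r},\omega^r)\Big|\le\frac{\theta}{16},\qquad\mathbb E\,G_r^2\le16B^2.\tag{6}$$

*Step 3: the measures.* For $\kappa\ge1$, generate a point with law $\nu_\kappa$ as follows. Draw $r$ and use its label. Draw $\omega,\omega',w$ as under $\Pi_\kappa$. Then shift both $\omega$ and $\omega'$ by $\bar\omega^r$, and shift $w_\iota$ by $\bar v^\iota_r$ for $\iota\le T$.

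The likelihood ratio of the label is at most $2^{3L}(6L+2)$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\nu_\kappa\|\Pi_\kappa)\le O(L)+\frac{3A}{\varsigma_\kappa^2}+\frac{TB^2}{2\rho_\kappa^2}.$$
Since $\rho_\kappa\le6A$, we obtain
$$V_\kappa\,\mathrm{KL}(\nu_\kappa\|\Pi_\kappa)=O(B^2C^2L+B^2T).\tag{7}$$

For $\nu_0$, shift each $w_\iota$, $\iota\le T$, by the input and bias entries of $v^\iota$. The relative entropy is at most $T/2$, so (7) also holds for $\kappa=0$. Moreover $\mathbb E_{\nu_0}X_0^2\le V_0$. As $H(0,0)=0$, the mean $\mathbb E_{\nu_0}X_0$ is exactly the part of the true value that comes from the bias and the first term of (4).

*Step 4: moments.* Fix $r$ and $\kappa\ge1$, and let $U=G(\xi_r,\omega)-G_r$ under $\nu_\kappa$. This difference is built by adding independent centered Gaussians and by applying $\tau$, which does not increase its modulus. The total variance is at most $9A\varsigma_\kappa^2=\rho_\kappa^2/(8L)$.

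For a centered Gaussian $Z$, we have $\mathbb E\cosh(\lambda(a+Z))=\cosh(\lambda a)e^{\lambda^2\mathbb EZ^2/2}$. Iterating this identity and applying Markov's inequality yields
$$\Pr(|U|>u\mid r)\le2e^{-4Lu^2/\rho_\kappa^2}.$$
Thus $E\triangleq(|U|-\rho_\kappa)_+$ satisfies
$$\mathbb E[E^2\mid r]\le\rho_\kappa^2e^{-4L}\le\min\{\rho_\kappa^2,B^2\},$$
where we used $\rho_\kappa\le96BC$ and $2^L\ge64C$.

By the definition of $\phi_\kappa$, we have $|\phi_\kappa-G_r|\le2\rho_\kappa+E$ and $|\phi_\kappa|\le|G_r|+E$. Together with (6), this gives
$$\mathbb E[(\phi_\kappa-G_r)^2\mid r]\le9\rho_\kappa^2,\qquad\mathbb E\,\phi_\kappa^2\le25B^2.\tag{8}$$
Both bounds also hold for $\kappa=0$.

Let $Y=\phi_\kappa(\xi_r,\omega)-\phi_{\kappa-1}(\xi_r,\omega')$. By (8), $\mathbb E[Y^2\mid r]\le81\rho_\kappa^2$ and $\mathbb EY^2\le100B^2$. Given $r$, the variable $w_\iota$ is independent of $Y$. Hence
$$\mathbb E_{\nu_\kappa}X_\kappa^2=\mathbb E\big[\big((\bar v^\iota_r)^2+\rho_\kappa^2/B^2\big)Y^2\big]\le181\rho_\kappa^2\le V_\kappa.$$

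Given $r$, the law of $\omega'$ under $\nu_\kappa$ is that of $\omega$ under $\nu_{\kappa-1}$, for $\kappa\ge2$. So the means telescope:
$$\sum_{\kappa\ge1}\mathbb E_{\nu_\kappa}X_\kappa=\mathbb E\,\bar v_r^\iota\phi_{3L}.$$
By (8) and (1), this differs from $\mathbb E\,\bar v^\iota_rG_r$ by at most $3\rho_{3L}\le\theta/8$. With (4) and (6), the sum of the means over all $\kappa$ is within $\theta/4\le\delta_\ell/4$ of the true value.

Lemma A.1 now applies with $J=3L+1$, and (7) gives the stated count. ∎

#### A.6 Counting the messages

The predictor $P_\ell$ keeps $T_\ell\le N_\ell+N_{\ell+1}+1$ reads, where $N_{m+1}=0$. By (3),
$$\sum_\ell T_\ell/\delta_\ell^2=O(C^2L^4/\theta^2).$$
By (1) and Lemma A.3, there are $O(R^2L^6)$ corrections in all kept reads. By (3), there are $O(R^2L^4)$ selected pairs.

The message lists the following in order of occurrence.

* For each neuron with a selected pair, it gives the set of selected levels, followed by the corrections in the kept reads. A correction consists of $\ell$, $s$ and the recorded multiple of $\delta_\ell$.
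* It marks the end of a block, unless the preceding symbol is already such a mark.
* It announces the final read and lists its corrections.

The recorded multiple is within $\delta_\ell/2$ of the true value, so it determines the sign of the correction. By induction, the decoder can reproduce every kept read, every selected $\psi_t$, the history and the states of the predictors. It therefore obtains the final read.

The message has $O(R^2L^6)$ symbols from an alphabet of size $2^{O(L)}$. This proves Theorem 3.1. ∎

### B Proofs of Theorem 3.2 and Theorem 4.1(1)

Every $f$ in the class satisfies $|f|\le2B$ on $\mathcal X$. We may therefore assume $\Lambda C^2\le\sqrt n$. Let $\mathcal N_\infty(\epsilon)$ denote the covering number in Theorem 3.1. Dudley's entropy bound gives
$$\hat{\mathfrak R}_S\le\frac{4B}{\sqrt n}+\frac{12}{\sqrt n}\int_{B/\sqrt n}^{2B}\sqrt{\log\mathcal N_\infty(\epsilon)}\,d\epsilon.$$
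On this range $R\le n$, so the integrand is $O(\Lambda BC^2\epsilon^{-1}\log^{7/2}(2n))$. Integrating proves Theorem 3.2.

By symmetrization, contraction and McDiarmid's inequality [Mohri *et al.*, 2012], with probability at least $1-\delta$,
$$\sup_f\mathrm{gen}(f)\le2\gamma\mathfrak R_n+\sqrt{\log(2/\delta)/(2n)}.$$
This proves Theorem 4.1(1). ∎

### C Proofs of Theorem 3.3 and Theorem 4.1(2)

The code below is the classical one defined by parity checks on lines; see [Guo *et al.*, 2013]. A connection between locally decodable codes and the failure of uniform convergence for smooth functions is due to [Briët *et al.*, 2019]. The task here is to store and decode such a code with Lipschitz residual blocks of small total norm.

Let $m\ge4$, $Q=2^m$, $D=Q^m$ and $\ell=m^2\le Q$. Identify the additive group $\Gamma=\mathbb F_Q^m$ with $\{0,1\}^\ell$. Let $\mathsf H_{\xi y}=(-1)^{\xi\cdot y}/\sqrt D$ be the orthogonal Hadamard matrix, so that $\mathsf H^2=I$.

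Let $\mathsf T$ interpolate $(-1)^t$ linearly at $t=0,\dots,Q$ and be constant outside $[0,Q]$. It is $2$-Lipschitz and bounded by $1$. It equals $1$ plus a combination of the $Q+1$ functions $\sigma[t-i]$, with coefficients of modulus at most $4$.

A branch $\sum_ju_j\sigma[\langle v_j,(h,1)\rangle]$ can be realized with cost $\sum_j\|u_j\|\|v_j\|$, by balancing the two norms of each neuron.

#### C.1 The code

Let $\mathcal C$ consist of the maps $c:\Gamma\to\mathbb F_2$ whose sum over every affine line is zero. It is invariant under translations.

The same linear equations, solved over $\mathbb F_Q$, have a solution space of the same dimension, and that space is spanned by $\mathcal C$. It contains all polynomials of total degree at most $Q-2$, because $\sum_{t\in\mathbb F_Q}t^i=0$ for $0\le i\le Q-2$. Hence
$$\dim\mathcal C\ge\binom{Q-2+m}{m}\ge\frac{D}{(2m)^m}.$$
Choose $I\subset\Gamma$ such that restriction is a bijection $\mathcal C\to\mathbb F_2^I$. Then $|I|=\dim\mathcal C$.

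Cubic polynomials interpolate arbitrary values at any four points. Thus no nontrivial linear relation among four coordinates holds on $\mathcal C$, and the coordinates of a uniform codeword are $4$-wise independent.

Write $z_c=((-1)^{c(y)}/\sqrt D)_{y\in\Gamma}$, a unit vector. Let $\mathrm{cl}$ clip each coordinate to $[-Q/\sqrt D,Q/\sqrt D]$. For uniform $c$, we have $\mathbb E(\mathsf Hz_c)_\xi^4\le3/D^2$. Since $(|u|-a)_+\le u^2/(4a)$ for $a>0$,
$$\mathbb E\|\mathsf Hz_c-\mathrm{cl}(\mathsf Hz_c)\|\le\Big(D\cdot\frac3{D^2}\cdot\frac D{16Q^2}\Big)^{1/2}\le\frac1{2Q}.\tag{9}$$

Define the decoding function
$$\Psi(z)=\frac1D\sum_{\text{lines }\lambda\ni0}\mathsf T\Big(\sum_{y\in\lambda\setminus\{0\}}\frac{1-\sqrt D\,z(y)}2\Big).$$
The punctured lines are disjoint. So each partial derivative has modulus at most $D^{-1/2}$, and $\Psi$ is $1$-Lipschitz. With $\vartheta=\frac{D-1}{D(Q-1)}\in[1/Q,1]$, the parity checks give
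$$|\Psi|\le\vartheta,\qquad\Psi(z_c)=\vartheta(-1)^{c(0)}\quad(c\in\mathcal C).\tag{10}$$

#### C.2 The network

Let
$$\mathcal X=\{(y,a)/\sqrt{2\ell}:y\in\{0,1\}^\ell,\ a\in I\},\qquad N=|\mathcal X|=D|I|.$$
Assign independent uniform signs $\varepsilon_{y,a}$ to these points. For each $y$, let $c_y$ be the codeword with $(-1)^{c_y(a)}=\varepsilon_{y,a}$ for all $a\in I$. These codewords are independent and uniform.

Let $Z$ be the $D\times D$ matrix with columns $z_{c_y}$. The columns are independent unit vectors and $\mathbb EZZ^T=I$. The matrix Chernoff inequality [Tropp, 2012, Theorem 1.1] gives $\Pr(\|Z\|^2\ge t)\le D(e/t)^t$ for $t\ge1$. Thus $\|Z\|\le Q$ with probability at least $7/8$. When this fails, we take the zero network. Otherwise we proceed as follows.

For $y\in\mathbb R^\ell$, define $\varphi(y)=D^{-1/2}(\mathsf T(\xi\cdot y))_{\xi\in\{0,1\}^\ell}$, with the real inner product. This map is $2\sqrt\ell$-Lipschitz. At a binary point $y$ it equals the $y$th column of $\mathsf H$. Put $\epsilon_0=1/(18Q^2)$.

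**The first branch** reads the input coordinates. Into $4D$ new coordinates it writes
$$\epsilon_0\big(\mathsf s\,Q\varphi(a)+\mathsf s'\,\mathsf HZ\mathsf H\varphi(y)\big),\qquad\mathsf s,\mathsf s'\in\{\pm1\}.$$
Its Lipschitz constant is at most $\epsilon_0\cdot2Q\cdot2\sqrt\ell\cdot\sqrt{2\ell}\le1/3$. It uses $O(DQ)$ neurons, each with $\|v_j\|=O(Q)$ and $\|u_j\|=O(\epsilon_0Q/\sqrt D)$. Its cost is therefore $O(Q\sqrt D)$.

After the outer ReLU, let $P$ combine the four groups of coordinates with coefficients $\mathsf s\mathsf s'/2$. Then $\|P\|=1$. For real $u$ and $b\ne0$, we have
$$\tfrac12(|b+u|-|b-u|)=\operatorname{sign}(b)\cdot\big(u\text{ clipped to }[-|b|,|b|]\big).$$
On $\mathcal X$, the resulting state $h$ therefore satisfies
$$(Ph)_\xi=\epsilon_0(-1)^{\xi\cdot a}\,\mathrm{cl}(\mathsf Hz_{c_y})_\xi.$$
Without the clipping, $\epsilon_0^{-1}\mathsf HPh$ would be the vector of the translated codeword $c_y(\cdot+a)$. The distance between the two vectors is the quantity bounded in (9).

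**The second branch** writes
$$\frac{\epsilon_0}3\big(1+\Psi(\epsilon_0^{-1}\mathsf HPh)\big)\ge0$$
into one further coordinate. Its Lipschitz constant is at most $1/3$. It uses $O(D)$ neurons with $\|u_j\|=O(\epsilon_0/D)$ and $\|v_j\|=O(\sqrt{QD}/\epsilon_0)$, so its cost is $O(\sqrt{QD})$.

The output layer subtracts $\epsilon_0/3$ from this coordinate and halves the result. It has norm at most $1$ and gives
$$f_\varepsilon=\frac{\epsilon_0}6\Psi(\epsilon_0^{-1}\mathsf HPh).$$
Apply (9) and (10), and allow for the event $\|Z\|>Q$. For every $x\in\mathcal X$,
$$\mathbb E[\varepsilon_xf_\varepsilon(x)]\ge\frac{\epsilon_0}6\Big(\vartheta-\frac1{2Q}-\frac\vartheta8\Big)\ge\frac{\epsilon_0}{24Q}\triangleq\mu.\tag{11}$$

To obtain depth $k$, use $k_1=\lceil k/2\rceil$ blocks with the first branch divided by $k_1$. Follow them by $k_2=\lfloor k/2\rfloor$ blocks with the second branch divided by $k_2$. Each branch reads nonnegative coordinates that it does not change, and writes to coordinates that start at zero. The output on $\mathcal X$ is therefore unchanged.

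Every segment has Lipschitz constant at most
$$\Big(1+\frac1{3k_1}\Big)^{k_1}\Big(1+\frac1{3k_2}\Big)^{k_2}\le e^{2/3}<2,$$
and all states on $\mathcal X$ have norm at most $2$.

Let $K_1\ge1$ be an absolute constant such that both branch costs are at most $K_1Q\sqrt D$. Choose the largest $m$ with $3K_1Q\sqrt D\le C$. Since $k_1,k_2\ge k/3$, every block has $c_i\le C/k$. Moreover,
$$d_0=2m^2\le4\log_2C,\qquad\mu=2^{-O(m)},\qquad\sqrt N\ge C^2e^{-O(m\log m)}.\tag{12}$$

#### C.3 The complexity

Draw $n$ uniform points of $\mathcal X$ with independent uniform signs. Let $S_x$ be the sum of the signs at $x$. Put $\varepsilon_x=\operatorname{sign}(S_x)$, breaking ties at random. These signs are independent and uniform, and they are independent of $(|S_x|)_x$.

For $t=n/N$, we have $\mathbb ES_x^2=t$ and $\mathbb ES_x^4\le t+3t^2$. Hölder's inequality gives
$$\mathbb E|S_x|\ge\frac{t}{\sqrt{1+3t}}\ge\frac12\min\{t,\sqrt t\}.$$
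By (11),
$$\mathfrak R_n(\mathcal N)\ge\frac1n\sum_x\mathbb E|S_x|\;\mathbb E[\varepsilon_xf_\varepsilon(x)]\ge\frac\mu2\min\{1,\sqrt{N/n}\}.$$
Together with (12), this proves Theorem 3.3.

For Theorem 4.1(2), use the signs as labels. Take $g(u,y)=(1-y\bar u)/2$, where $\bar u$ is $u$ clipped to $[-1,1]$. Every function has true risk $1/2$. Since $|f_\varepsilon|\le1$, we have $\mathrm{gen}(f_\varepsilon)\ge\frac1{2n}\sum_xS_xf_\varepsilon(x)$, and the same computation applies. ∎

### D Proofs for Section 5

*Proof of Corollary 5.1.* Divide the state into slots $0,\dots,k$, with the input in slot $0$. Block $i$ reads slot $i-1$ and writes layer $2i$ of the plain network into slot $i$. This gives $C=kF^2$ and $B=\sqrt{k+1}$.

Suppose two states differ by $(e_0,\dots,e_k)$. After any segment, each slot differs by at most $\sum_j\|e_j\|$. So every segment is $(k+1)$-Lipschitz, and Theorem 3.2 applies. ∎

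*Proof of Proposition 5.2.* Let $S$ be the standard basis of $\mathbb R^{2^{k-1}}$. For any diagonal $0/1$ matrix $P$, the block $\sigma[h-P\sigma[h]]$ erases the chosen coordinates.

The remaining $k-1$ blocks compute the maximum of all coordinates along a binary tree, using $\max\{h_r,h_{r'}\}=h_r+\sigma[h_{r'}-h_r]$. All blocks satisfy the stated constraints. The output can realize every $0/1$ pattern on $S$, so $\hat{\mathfrak R}_S\ge1/2$. ∎

## References

[Arora *et al.*, 2018] S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*.

[arXiv:2612.08890] A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. Preprint, 2026.

[Bartlett *et al.*, 2017] P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NIPS*.

[Briët *et al.*, 2019] J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 15.

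[Cesa-Bianchi *et al.*, 2007] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.

[Chen *et al.*, 2019] H. Chen, Z. Mo, Z. Yang and X. Wang. Theoretical investigation of generalization bound for residual networks. *IJCAI*.

[Daniely and Granot, 2019] A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*.

[E *et al.*, 2019] W. E, C. Ma and Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154.

[Giles, 2008] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56.

[Graf *et al.*, 2022] F. Graf, S. Zeng, B. Rieck, M. Niethammer and R. Kwitt. On measuring excess capacity in neural networks. *NeurIPS*.

[Guo *et al.*, 2013] A. Guo, S. Kopparty and M. Sudan. New affine-invariant codes from lifting. *ITCS*.

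[He *et al.*, 2016] K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. *CVPR*.

[Meunier *et al.*, 2022] L. Meunier, B. Delattre, A. Araujo and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. *ICML*.

[Mohri *et al.*, 2012] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*. MIT Press.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

[Tropp, 2012] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

[Veit *et al.*, 2016] A. Veit, M. Wilber and S. Belongie. Residual networks behave like ensembles of relatively shallow networks. *NIPS*.

[Wei and Ma, 2020] C. Wei and T. Ma. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. *ICLR*.

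[Yun *et al.*, 2019] C. Yun, S. Sra and A. Jadbabaie. Are deep ResNets provably better than linear predictors? *NeurIPS*.

[Zhang, 2002] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2.
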